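\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Prob}[1]{\mathit{Prob}\left[#1\right]}
\newcommand{\Ex}[1]{E\left[#1\right]}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A Short Proof of the Karp--Tassarotti Tail Bounds\\ for Work and Span Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The span of a randomized parallel divide-and-conquer algorithm obeys a recurrence $S(x)=a(x)+\max_i S(h_i(x))$, in which the subproblem sizes $h_i(x)\le x$ are random. Extending a theorem of Karp, Tassarotti bounded the tail of $S(x)$ in terms of a solution $u$ of a deterministic recurrence. His theorem applies when the recursion terminates, the toll $a$ is non-decreasing, the largest subproblem has expected size at most $m(x)$ with $m(x)/x$ non-decreasing, and a suitable weight does not grow in total when a problem is split. Its proof depends on Karp's analysis of a piecewise-defined bounding function.

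We give a short, self-contained proof of the same bound, at every threshold, that needs no such analysis. We first prove a Markov-type inequality, linear in the size of the input, by a direct induction. Repeating one step of that induction then gives the full bound. The argument uses no continuity assumptions, and it also proves Karp's theorem for a single recursive call and Tassarotti's theorem for work recurrences under their corresponding hypotheses.
\end{abstract}

\section{Introduction}

A divide-and-conquer algorithm pays a toll $a(x)$ on an input of size $x$ and then calls itself on subproblems of sizes $h_1(x),\dots,h_n(x)$. Its total cost, or \emph{work}, obeys
\begin{equation}\label{eqn:work}
W(x)=a(x)+\sum_{i=1}^n W(h_i(x)).
\end{equation}
If the calls run in parallel, the cost of the most expensive chain of calls, or \emph{span}, obeys
\begin{equation}\label{eqn:span}
S(x)=a(x)+\max_{i=1}^n S(h_i(x)),
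\end{equation}
usually with a different toll. When the $h_i(x)$ are random, one would like to read off a tail bound for these costs from a deterministic recurrence.

Karp~\cite{Karp94} showed how to do this for $n=1$. Suppose that $\Ex{h_1(x)}\le m(x)$ and that $u$ solves $u(x)=a(x)+u(m(x))$. Under monotonicity and continuity assumptions, he proved that the cost exceeds $u(x)+wa(x)$ with probability at most $(m(x)/x)^w$, for each positive integer $w$. Tassarotti~\cite{Tas17} extended this to \eqref{eqn:span} for all $n$, at the price of a weight factor $g_1(x)$, and deduced a bound for \eqref{eqn:work}.

Both authors obtain these statements from a finer bound $D_r(x)$, defined for every threshold $r$ by a formula involving a ceiling and an inverse of $u$. They verify it by induction, and the induction requires that $D_r(x)/x$ be non-decreasing over a certain range of $x$. Karp proves this by cutting the range into pieces and matching the formula across their endpoints. Tassarotti relies on that proof.

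We show that the same bounds can be reached without studying $D_r$ at all. Two choices make this possible:
\begin{itemize}
\item We first bound the probability of exceeding $u(y)$, where $y$ is a free parameter unrelated to the input. The bound is $g_1(x)\,x/y$. Apart from the weight it is linear in $x$, so it passes directly through an expectation.
\item We then raise the threshold in steps of $a(x)$, keeping $x$ fixed at the size of the \emph{original} input. Each step multiplies the bound by $m(x)/x$ and preserves its linear form.
\end{itemize}
When inputs are identified with their sizes, the results read as follows.

\begin{thm}\label{thm:span-simple}
Let $d\ge0$ and let $S$ obey \eqref{eqn:span} for $x>d$, where the $h_i(x)$ are discrete random variables in $[0,x]$ and the recursion has bounded depth from each starting size. Suppose that on $(d,\infty)$:
\begin{enumerate}
\item $\Ex{\max_i h_i(x)}\le m(x)\le x$, and $m(x)/x$ is non-decreasing;
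\item $g_1(x)\ge1$ and $\sum_i g_1(h_i(x))\le g_1(x)$, where $g_1$ is everywhere non-negative;
\item $a$ is non-negative and non-decreasing, and $u(x)\ge a(x)+u(m(x))$, where $u$ is non-decreasing on $[0,\infty)$ and constant on $[0,d]$.
\end{enumerate}
If $S(x)\le u(d)$ for $x\le d$, then for all $x>d$, all $y>0$ and all integers $w\ge0$,
\[
\Prob{S(x)>u(y)+wa(x)}\le g_1(x)\left(\frac{m(x)}{x}\right)^{w}\frac{x}{y}.
\]
\end{thm}

\begin{thm}\label{thm:work-simple}
Let $W$ obey \eqref{eqn:work} for $x>d$. Let $g_2\ge0$ satisfy $g_2(x)>0$ and $\sum_i g_2(h_i(x))\le g_2(x)$ for $x>d$. Make the assumptions of Theorem~\ref{thm:span-simple} on $h_i,m,g_1$ and $u$, with $a/g_2$ in place of $a$ in item~3. If $u(d)\ge0$ and $W(x)\le g_2(x)u(d)$ for $x\le d$, then for all $x>d$, all $y>0$ and all integers $w\ge0$,
\[
\Prob{W(x)>g_2(x)u(y)+wa(x)}\le g_1(x)\left(\frac{m(x)}{x}\right)^{w}\frac{x}{y}.
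\]
\end{thm}

The choice $y=x$ gives the familiar forms of Tassarotti's bounds, and another choice of $y$ and $w$ gives exactly his bound at a general threshold. Karp's bound is the case $n=1$, $g_1=1$. As in~\cite{Tas17}, our proofs allow the distribution of the subproblems to depend on the input itself and not only on its size.

We fix the general setting and recall the function $D_r$ in \S\ref{sec:karp}. The proof for span is in \S\ref{sec:span}, and it is reused for work in \S\ref{sec:work}. Examples follow in \S\ref{sec:examples}, and \S\ref{sec:conclusion} compares the argument with earlier ones.

\section{Karp's method}\label{sec:karp}

Each input $z$ has a size $|z|\ge0$. Fix $d\ge0$ and call $z$ \emph{terminal} if $|z|\le d$. Each non-terminal $z$ comes with a discrete random vector of inputs $h(z)=(h_1(z),\dots,h_n(z))$ such that $|h_i(z)|\le|z|$. A \emph{subproblem} of $z$ is a value that some $h_i(z)$ takes with positive probability. We assume the following.
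\begin{itemize}
\item[(A1)] There is no infinite sequence of inputs in which each is a subproblem of the one before.
\item[(A2)] The function $m:(d,\infty)\to[0,\infty)$ satisfies $\Ex{\max_i|h_i(z)|}\le m(|z|)$ for non-terminal $z$, and $q(x)=m(x)/x$ is non-decreasing and at most $1$.
\item[(A3)] The function $g_1:[0,\infty)\to[0,\infty)$ is at least $1$ on $(d,\infty)$, and $\sum_i g_1(|h_i(z)|)\le g_1(|z|)$ almost surely for non-terminal $z$.
\item[(A4)] The toll $a$ is non-negative and non-decreasing on $(d,\infty)$. The function $u:[0,\infty)\to\mathbb R$ is non-decreasing, is constant on $[0,d]$, and satisfies $u(x)\ge a(x)+u(m(x))$ for $x>d$.
\end{itemize}
All of these hold in the setting of \cite[Theorem~6]{Tas17}. In particular, (A1) follows from the assumption there that the recursion has bounded depth from each input. That theorem also assumes that $a$ and $u$ are continuous on $(d,\infty)$ and that $g_1$ is monotone, which we will not need. Finally, it assumes a function $u'$ that inverts $u$ above $d$, of which we use only the property
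\begin{equation}\label{eqn:inverse}
u'(r)\ge 0\quad\text{and}\quad u(u'(r))=r\qquad\text{for all } r>u(d).
\end{equation}
This is needed only in order to write down Karp's bounding function:
\[
D_r(x)=
\begin{cases}
1 & \text{if } r\le u(d),\\
0 & \text{if } r>u(d) \text{ and } x\le d,\\
1 & \text{if } u(d)<r\le u(x) \text{ and } x>d,\\[2pt]
q(x)^w\,\dfrac{x}{u'(r-wa(x))},\quad w=\left\lceil\dfrac{r-u(x)}{a(x)}\right\rceil, & \text{if } r>u(x) \text{ and } x>d.
\end{cases}
\]
The last line presupposes $a(x)>0$; the degenerate case $a(x)=0$ is dealt with after Corollary~\ref{cor:span}.

Karp's method takes $D_r$ itself as the induction hypothesis. We will instead view the last line as the result of writing $r=u(y)+wa(x)$ and paying separately for the two summands: a factor $x/y$ for the first, and a factor $q(x)^w$ for the second.

\section{Span Recurrences}\label{sec:span}

Following~\cite{Tas17}, we read the span recurrence as an inequality between distributions. For non-terminal $z$ and all real $r$, we assume
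\begin{equation}\label{eqn:span-cdf}
\Prob{S(z)>r}\le\sum_{z_1,\dots,z_n}\Prob{h(z)=(z_1,\dots,z_n)}\cdot\Prob{\max_i S(z_i)>r-a(|z|)}.
\end{equation}
The variables $S(z_i)$ on the right may have any joint distribution. For terminal $z$ we assume $S(z)\le u(d)$ almost surely. These assumptions and (A1)--(A4) are in force throughout this section.

Set
\[
K(z,s)=\Prob{S(z)>s},\qquad \varphi(z)=g_1(|z|)\,|z|.
\]
We use only three facts about $K$, the last of which is the union bound applied to \eqref{eqn:span-cdf}:
\begin{itemize}
\item[(K1)] $K(z,s)$ lies in $[0,1]$ and is non-increasing in $s$.
\item[(K2)] $K(z,s)=0$ if $z$ is terminal and $s\ge u(d)$.
\item[(K3)] $K(z,s+a(|z|))\le\Ex{\sum_i K(h_i(z),s)}$ if $z$ is non-terminal and $s\ge u(d)$.
\end{itemize}

The first lemma says what one level of recursion does to a bound proportional to $\varphi$.

\begin{lemma}\label{lem:step}
Let $d<|z|\le x$, $s\ge u(d)$ and $c\ge0$. If $K(z',s)\le c\,\varphi(z')$ for every subproblem $z'$ of $z$, then
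\[
K(z,s+a(x))\le c\,q(x)\,\varphi(z).
\]
\end{lemma}

\begin{proof}
Since $a(x)\ge a(|z|)$, we may apply (K1) and (K3), followed by (A3) and (A2):
\begin{align*}
K(z,s+a(x))&\le c\,\Ex{\sum_i g_1(|h_i(z)|)\,|h_i(z)|}
\le c\,g_1(|z|)\,\Ex{\max_i|h_i(z)|}\\
&\le c\,q(|z|)\,\varphi(z)\le c\,q(x)\,\varphi(z).\qedhere
\end{align*}
\end{proof}

The second lemma is the Markov-type inequality. The idea is to let a deterministic size $y$ descend to $m(y)$ alongside the recursion. While $y$ is ahead of the true size, it pays the larger toll and has the larger ratio $q$. Once it has been overtaken, the bound is trivial.

\begin{lemma}\label{lem:markov}
For every input $z$ and every $y>0$, we have $K(z,u(y))\le\varphi(z)/y$.
\end{lemma}

\begin{proof}
By (A1) we may argue by induction, assuming the claim for all subproblems of $z$ and all $y>0$. If $z$ is terminal, the left side is $0$. If $z$ is non-terminal and $|z|\ge y$, the right side is at least $1$. So let $d<|z|<y$.

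If $m(y)>0$, the induction hypothesis at $m(y)$ lets us apply Lemma~\ref{lem:step} with $x=y$, $s=u(m(y))$ and $c=1/m(y)$. By (A4),
\[
K(z,u(y))\le K\bigl(z,u(m(y))+a(y)\bigr)\le\frac{q(y)}{m(y)}\,\varphi(z)=\frac{\varphi(z)}{y}.
\]
If $m(y)=0$, then $q(|z|)=0$, so every subproblem of $z$ has size $0$ and is terminal. The same step then applies with $c=0$ and gives $K(z,u(y))=0$.
\end{proof}

\begin{thm}\label{thm:span}
Let $x>d$ and $y>0$, and let $w\ge0$ be an integer. Every input $z$ with $|z|\le x$ satisfies
\[
\Prob{S(z)>u(y)+wa(x)}\le q(x)^w\,\frac{\varphi(z)}{y}.
\]
\end{thm}

\begin{proof}
We induct on $w$, with $x$ and $y$ fixed. The case $w=0$ is Lemma~\ref{lem:markov}. Assume the claim for $w$. If $z$ is terminal, the claim for $w+1$ holds by (K2). Otherwise all subproblems of $z$ have size at most $x$, and it follows from Lemma~\ref{lem:step} with $s=u(y)+wa(x)$ and $c=q(x)^w/y$.
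\end{proof}

Taking $x=|z|$ gives Theorem~\ref{thm:span-simple}. Tassarotti's theorem follows by substitution.

\begin{cor}[{\cite[Theorem~6]{Tas17}}]\label{cor:span}
Suppose in addition that $u'$ satisfies \eqref{eqn:inverse}. Then for all $r$ and all $z$ with $g_1(|z|)\ge1$,
\[
\Prob{S(z)>r}\le g_1(|z|)\,D_r(|z|).
\]
\end{cor}

\begin{proof}
Put $x=|z|$. The first three cases in the definition of $D_r(x)$ are immediate from (K1) and (K2). In the fourth, $w=\lceil(r-u(x))/a(x)\rceil$ satisfies
\[
r-wa(x)>u(x)-a(x)\ge u(m(x))\ge u(d).
\]
Hence $y=u'(r-wa(x))$ satisfies $r=u(y)+wa(x)$, and $y>d$ because $u(y)>u(d)$. For this $y$ and $w$, the bound in Theorem~\ref{thm:span} is $g_1(x)D_r(x)$.
\end{proof}

\emph{Note:} If $x>d$ and $a(x)=0$, the last formula for $D_r(x)$ is undefined, but the probability in question is $0$. Indeed, induction over subproblems, using Lemma~\ref{lem:step} with $s=u(d)$ and $c=0$, shows that $K(z,u(d))=0$ whenever $|z|\le x$.

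\medskip
\emph{Note:} If $d>0$ and $a>0$ on $(d,\infty)$, then (A1) can be dropped. For $y>d$ we then have $u(m(y))<u(y)$, and so $q(y)<1$. Until the sequence $y,m(y),m(m(y)),\dots$ enters $[0,d]$, each term is at most $q(y)$ times the previous one, so it enters after a finite number $N(y)$ of steps. Put $N(y)=0$ for $y\le d$. The proof of Lemma~\ref{lem:markov} uses its induction hypothesis only when $y>d$, and then only at $m(y)$. We may therefore induct on $N(y)$, for all $z$ at once.

\section{Work Recurrences}\label{sec:work}

For work, the recurrence states that for non-terminal $z$ and all real $r$,
\begin{equation}\label{eqn:work-cdf}
\Prob{W(z)>r}\le\sum_{z_1,\dots,z_n}\Prob{h(z)=(z_1,\dots,z_n)}\cdot\Prob{\sum_i W(z_i)>r-a(|z|)}.
\end{equation}
We use Tassarotti's device of measuring $W$ in units of a second weight $g_2$.

\begin{thm}\label{thm:work}
Let $g_2:[0,\infty)\to[0,\infty)$ be positive on $(d,\infty)$, with $\sum_i g_2(|h_i(z)|)\le g_2(|z|)$ almost surely for non-terminal $z$. Assume \textup{(A1)--(A4)}, with $a/g_2$ in place of $a$ in \textup{(A4)}, and assume $u(d)\ge0$. Let $W$ satisfy \eqref{eqn:work-cdf}, and let $W(z)\le g_2(|z|)u(d)$ almost surely for terminal $z$. Then for every $z$ of size $x>d$, every $y>0$ and every integer $w\ge0$,
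\[
\Prob{W(z)>g_2(x)u(y)+wa(x)}\le g_1(x)\,q(x)^w\,\frac{x}{y}.
\]
If moreover $u'$ satisfies \eqref{eqn:inverse}, then for all $r$ and all $z$ with $g_1(|z|)\ge1$ and $g_2(|z|)>0$,
\[
\Prob{W(z)>r}\le g_1(|z|)\,D_{r/g_2(|z|)}(|z|),
\]
where $D$ is formed with the toll $a/g_2$.
\end{thm}

\begin{proof}
Set $K(z,s)=\Prob{W(z)>g_2(|z|)s}$. It suffices to check (K1)--(K3) with the toll $a/g_2$, since the proofs in \S\ref{sec:span} use nothing else about $K$. The first two are clear. For (K3), let $s\ge u(d)\ge0$ and let $(z_1,\dots,z_n)$ be a possible value of $h(z)$. If $\sum_iW(z_i)>g_2(|z|)s$, then $\sum_iW(z_i)>\sum_ig_2(|z_i|)s$, and so $W(z_i)>g_2(|z_i|)s$ for some $i$. Now apply the union bound in \eqref{eqn:work-cdf} with $r=g_2(|z|)s+a(|z|)$.
\end{proof}

The first conclusion gives Theorem~\ref{thm:work-simple}, and the second is \cite[Theorem~7]{Tas17}. That statement prints the inequality for $u$ in the opposite direction; we have used the direction that its proof requires. The condition $u(d)\ge0$ is automatic there, because work is non-negative and $u(d)$ bounds $W/g_2$ on terminal inputs.

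\section{Examples}\label{sec:examples}

We revisit the examples of~\cite{Tas17} to show that $u$ may now be a step function. Throughout, $d=1$, $g_1(x)=x$ and $m(x)=3x/4$. Let $L(x)=\lceil\log_{4/3}x\rceil$ for $x>1$, and $L(x)=0$ otherwise. Then $L(x)=1+L(m(x))$ for all $x>1$.

\paragraph{Quicksort}
Let $l$ be a list of length $N\ge2$. The pivot's position in sorted order can be written as $\lceil NU\rceil$ with $U$ uniform on $(0,1)$. The lists of smaller and larger elements then have lengths at most $NU$ and $N(1-U)$, and their lengths total at most $N-1$. Since $\Ex{\max(U,1-U)}=3/4$, assumptions (A1)--(A3) hold. Lists of length at most $1$ cost nothing.

For the span, the toll is $\log x$, and we take $u(x)=L(x)\log x$ for $x>1$ and $u(x)=0$ otherwise. For the work, the toll is $x-1$, and we take $g_2(x)=\max(x-1,0)$ and $u=L$. With $x=y=N$, Theorems~\ref{thm:span} and~\ref{thm:work} give, for all integers $w\ge0$,
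\begin{align*}
\Prob{S(l)>(L(N)+w)\log N}&\le N(3/4)^w,\\
\Prob{W(l)>(L(N)+w)(N-1)}&\le N(3/4)^w.
\end{align*}

\paragraph{Height of search trees}
Let $H(N)$ be the height of the binary search tree built from a uniformly random permutation of $N$ keys, with $H(0)=H(1)=0$. It obeys the span recurrence with toll $1$, and the subtree sizes split as in quicksort. Taking $u=L$ gives, for $N\ge2$ and integers $w\ge0$,
\[
\Prob{H(N)>L(N)+w}\le N(3/4)^w.
\]
The constant $3/4$ in these examples, where \cite{Tas17} has $7/8$, comes only from a closer estimate of the larger subproblem.

\section{Conclusion and Related Work}\label{sec:conclusion}

The bounds of Karp~\cite{Karp94} and Tassarotti~\cite{Tas17} follow from one estimate, Lemma~\ref{lem:step}, used in two inductions. Their proofs are the closest earlier work, and we have borrowed from both. Bounding a tail probability by a linear function of the size before taking expectations is the idea of \cite[Lemma~3.1]{Karp94}. The weights $g_1$ and $g_2$, the union bound, and the passage from a weighted sum to a maximum are Tassarotti's. The calculation in Lemma~\ref{lem:step} is the case of a linear function in \cite[Lemma~2]{Tas17}.

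What we add is the order of the argument. For Karp, the inequality $D_r(x)\le x/u'(r)$ is a by-product of the monotonicity of $D_r(x)/x$. Lemma~\ref{lem:markov} proves the corresponding tail bound first and directly, and the finer bound then follows from it. This removes the monotonicity proof, the lemma on non-linear functions that it feeds, and the auxiliary sequence of approximations to the tail. We know of no earlier proof of the full bound that avoids the analysis of $D_r$.

Iterating a bound $\Ex{X_{t+1}\mid X_t}\le qX_t$ and finishing with Markov's inequality is a standard technique. It gives, for example, the tail bound for multiplicative drift of Doerr and Goldberg~\cite{DG13}; see also~\cite{Lengler}. The induction on $w$ in Theorem~\ref{thm:span} is this technique, with Lemma~\ref{lem:markov} in the role of Markov's inequality. Lemma~\ref{lem:markov} is itself in the spirit of the classical maximal inequality for non-negative supermartingales, applied to the ratio of the random size to the deterministic one.

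Chaudhuri and Dubhashi~\cite{CD97} also sought an elementary treatment of Karp's theorem. Their argument, for one recursive call, uses Markov's inequality and Chernoff-type bounds. It does not require $m(x)/x$ to be monotone, but it yields a weaker bound. Tassarotti and Harper~\cite{TH18} mechanized Karp's theorem and its extensions. Wang et al.~\cite{Wang20} and Sun et al.~\cite{Sun23} use exponential supermartingales to obtain sharper bounds for many specific recurrences, drawing on more information about the subproblem sizes than the bound on a mean assumed here.

\begin{thebibliography}{9}

\bibitem{CD97}
S.~Chaudhuri and D.~P. Dubhashi.
Probabilistic recurrence relations revisited.
\emph{Theor. Comput. Sci.}, 181(1):45--56, 1997.

\bibitem{DG13}
B.~Doerr and L.~A. Goldberg.
Adaptive drift analysis.
\emph{Algorithmica}, 65(1):224--250, 2013.

\bibitem{Karp94}
R.~M. Karp.
Probabilistic recurrence relations.
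\emph{J. ACM}, 41(6):1136--1150, 1994.

\bibitem{Lengler}
J.~Lengler.
Drift analysis.
arXiv:1712.00964, 2017.

\bibitem{Sun23}
Y.~Sun, H.~Fu, K.~Chatterjee, and A.~K. Goharshady.
Automated tail bound analysis for probabilistic recurrence relations.
In \emph{Computer Aided Verification (CAV)}, 2023. arXiv:2305.15104.

\bibitem{Tas17}
J.~Tassarotti.
Probabilistic recurrence relations for work and span of parallel algorithms.
arXiv:1704.02061, 2017.

\bibitem{TH18}
J.~Tassarotti and R.~Harper.
Verified tail bounds for randomized programs.
In \emph{Interactive Theorem Proving (ITP)}, 2018.

\bibitem{Wang20}
J.~Wang, Y.~Sun, H.~Fu, M.~Huang, A.~K. Goharshady, and K.~Chatterjee.
Concentration-bound analysis for probabilistic programs and probabilistic recurrence relations.
arXiv:2008.00425, 2020.

\end{thebibliography}
\end{document}
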